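# Correlation Clustering with Partial Information and a Small Optimum: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao, Schlöter, Davies, Ouchene, and Nazari (2026) study correlation clustering on a graph $G'$ obtained from a complete signed graph $G$ by deleting each edge independently with probability $q$. Their main theorem states that if $\mathrm{OPT}(G)$ is polylogarithmic in $n$, then an $O(\log\frac{\log n}{(1-q)^2})$-approximation for $G'$ can be computed from $G'$ alone, with high probability. We give a short, self-contained proof that consists of one ball-growing lemma and uses no probability. It gives a stronger statement: the ratio is $O(\log\log n)$ regardless of $q$, and it holds for every set of deleted edges.

## 1 Introduction

An instance of correlation clustering is a graph on $n$ vertices in which each edge is positive or negative. A partition of the vertices *disagrees* with a positive edge if it separates the endpoints, and with a negative edge if it keeps them together. The *min-disagreement* objective asks for a partition with as few disagreements as possible.

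Complete graphs admit constant-factor approximations (Bansal, Blum, and Chawla 2004; Charikar, Guruswami, and Wirth 2005; Ailon, Charikar, and Newman 2008). When edges may be missing, the known factor is $O(\log n)$ (Charikar, Guruswami, and Wirth 2005; Demaine et al. 2006).

Rao et al. (2026) ask whether one can do better when the missing edges are random. In the theorem they identify as their main technical contribution, they show that one can, provided that the underlying complete graph has a polylogarithmic optimum. We show that the small optimum accounts for the entire improvement, and that the proof becomes much shorter once the randomness is set aside.

### 1.1 Our contribution

For a complete signed graph $G$ and $q\in[0,1)$, write $G'\sim\mathcal S_q(G)$ when $G'$ keeps each edge of $G$ independently with probability $1-q$.

**The main theorem.** We prove the following statement, which is Theorem 4 of Rao et al. (2026). The case of constant $c$ and $\gamma$ is their Theorem 2.

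**Theorem 1.** *Let $c,\gamma\ge1$ and suppose $\mathrm{OPT}(G)<c\log^\gamma n$. There is a polynomial-time algorithm that sees only $G'\sim\mathcal S_q(G)$ and, with probability at least $1-1/n$, returns a clustering of $G'$ with approximation ratio*
$$O\Big(\log\Big(\frac{c^2}{(1-q)^2}\log^{2\gamma}n\Big)\Big).$$

Deleting edges cannot increase the optimum. It therefore suffices to have an algorithm for general graphs whose ratio is logarithmic in the optimum.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that, on every signed graph $H$, returns a clustering of cost at most*
$$6\log\big(6\,\mathrm{OPT}(H)+2\big)\cdot\mathrm{OPT}(H).$$

This gives Theorem 1 with probability $1$ and with no dependence on $q$. The deletions may be adversarial, $G$ need not be complete, and the algorithm does not need to know $q$, $c$, or $\gamma$.

**The idea.** We round the standard linear program (LP), of value $L$, by growing balls. The usual analysis gives each ball an artificial starting volume $L/n$. The factor $\log n$ then counts how many times the volume can double before it reaches $L$.

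In an unweighted graph no artificial volume is needed. If a ball cuts no positive edge, we can remove it for free. If every ball up to radius $1/6$ cuts at least one, then the volume has already reached $1/6$, and only $O(\log(L+2))$ doublings remain.

**Comparison with the original proof.** Rao et al. proceed in five steps:

1. They remove the clusters that have no disagreements.
2. They prove two concentration estimates and deduce that the large optimal clusters of $G$ remain optimal in $G'$.
3. They recover these clusters from an auxiliary similarity graph.
4. They bound the number of vertices that remain.
5. They apply the ball-growing algorithm of Demaine et al. (2006) to those vertices as a black box.

Our proof has no counterpart of steps 1–4, and it replaces the black box in step 5 by an argument given here in full. Its only external ingredient is that linear programs can be solved in polynomial time. The longer route does have two side benefits: it recovers the large clusters exactly, and it solves a smaller LP.

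**Access to both graphs.** Rao et al. use their main theorem to handle all values of $\mathrm{OPT}(G)$ when $G$ is also given. Substituting Theorem 2 into their argument gives a ratio that depends only on $q$ and the failure probability.

**Theorem 3.** *There is a polynomial-time algorithm that takes $G$ and $G'\sim\mathcal S_q(G)$ and returns a clustering of $G'$ with the following property. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$, its approximation ratio is $O\big((1-q)^{-2}+\log\log(2/\delta)\big)$.*

Setting $\delta=1/n$ recovers their Theorem 3. Their result on the min-max objective is independent of these theorems, and we do not revisit it.

### 1.2 Related work

Ball growing, also called region growing, was developed for cut problems by Leighton and Rao (1999) and Garg, Vazirani, and Yannakakis (1996). Charikar, Guruswami, and Wirth (2005) and Demaine et al. (2006) applied it to correlation clustering. Our LP, the form of our algorithm, and the charging of disagreements come from those two papers. Adriaens (2026) records a folklore $O(\log n)$ rounding of the same LP by random partitions.

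Guarantees in terms of the fractional optimum $\tau^*$, for weights that are at least one, go back to work on directed feedback sets (Seymour 1995; Even et al. 1998). The closest result to Theorem 2 is the $O(\log\tau^*)$-approximation for undirected multicut that Even et al. (2000) obtain by bootstrapping. Combined with the reduction from correlation clustering to multicut (Demaine et al. 2006), it yields Theorem 2 up to a constant factor.

We therefore claim neither the $O(\log\mathrm{OPT})$ bound nor the technique as new. Our contribution is the observation that this bound implies the theorem of Rao et al., together with a direct proof that needs neither the reduction nor bootstrapping.

### 1.3 Preliminaries

Logarithms are natural, and we assume $n\ge3$. For a signed graph $H=(V,E^+\cup E^-)$ and a partition $\mathcal C$ of $V$, let $\mathrm{cost}_H(\mathcal C)$ be the number of disagreements. Let $\mathrm{OPT}(H)$ be its minimum over all $\mathcal C$.

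The standard relaxation has a distance $x_{ab}=x_{ba}$ for every pair of vertices, with $x_{aa}=0$:

$$
\begin{aligned}
\min\quad&\sum_{ab\in E^+}x_{ab}+\sum_{ab\in E^-}(1-x_{ab})\\
\text{s.t.}\quad&x_{vb}\le x_{va}+x_{ab}&&\forall\,v,a,b\in V,\\
&0\le x_{ab}\le1&&\forall\,a,b\in V.
\end{aligned}\tag{1}
$$

Throughout, $x$ is an optimal solution and $L$ is its value. Any clustering gives a feasible solution of the same cost, with distance $0$ within clusters and $1$ between them. Hence $L\le\mathrm{OPT}(H)$.

## 2 Min-disagreement Objective

Section 2.1 contains the complete proofs of Theorems 1 and 2. Section 2.2 derives Theorem 3.

### 2.1 Upper bounds for arbitrary deletions

Let $U\subseteq V$ be the set of vertices not yet clustered, and fix a center $v\in U$. The *ball* of radius $r\ge0$ is $B_r=\{u\in U: x_{vu}\le r\}$. Considering only positive edges with both endpoints in $U$, define:

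- $\mathrm{cut}(B_r)$ as the number of edges with exactly one endpoint in $B_r$;
- $\mathrm{vol}(B_r)$ as the sum of $x_{ab}$ over the edges $ab$ with at least one endpoint in $B_r$.

> **Algorithm 1: Ball growing**
>
> **Input:** a signed graph $H$. **Output:** a clustering of $V$.
>
> 1. Solve LP (1) and set $U\gets V$.
> 2. While $U\neq\emptyset$:
>    - Pick any $v\in U$.
>    - Choose $r\in[0,1/3]$ minimizing $\mathrm{cut}(B_r)/\mathrm{vol}(B_r)$, where $0/0=0$ and $t/0=\infty$ for $t>0$.
>    - Output $B_r$ as a cluster and set $U\gets U\setminus B_r$.

Set $\alpha=6\log(6L+2)$, and note that $\alpha\ge6\log2>3$.

**Lemma 1.** *For every $U\subseteq V$ and $v\in U$, some $r\in[0,1/3]$ satisfies $\mathrm{cut}(B_r)\le\alpha\cdot\mathrm{vol}(B_r)$.*

*Proof.* Let $F(r)=\int_0^r\mathrm{cut}(B_s)\,ds$, which is continuous and piecewise linear. A positive edge $ab$ inside $U$ with $x_{va}\le x_{vb}$ is cut by $B_s$ exactly when $x_{va}\le s<x_{vb}$. It thus contributes at most $x_{vb}-x_{va}\le x_{ab}$ to $F(r)$, and it contributes nothing unless $a\in B_r$. Therefore
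$$F(r)\le\mathrm{vol}(B_r)\le L.\tag{2}$$

Suppose that $\mathrm{cut}(B_r)>\alpha\cdot\mathrm{vol}(B_r)$ for all $r\in[0,1/3]$. Then each of these cuts is a positive integer, so $F(1/6)\ge1/6$. Moreover, by (2), $F'(r)=\mathrm{cut}(B_r)\ge\alpha F(r)$ at all but finitely many points of $[0,1/3]$, so $e^{-\alpha r}F(r)$ is nondecreasing on this interval. It follows that
$$F(1/3)\ \ge\ e^{\alpha/6}\,F(1/6)\ \ge\ \frac{6L+2}{6}\ >\ L,$$
contradicting (2). ∎

We now charge the disagreements of each sign to the corresponding part of the LP objective.

*Proof of Theorem 2.* Run Algorithm 1. Assign each positive edge to the first iteration that removes one of its endpoints. If an iteration outputs the ball $B$, then $\mathrm{vol}(B)$ is the sum of $x_{ab}$ over the edges assigned to it, and $\mathrm{cut}(B)$ is the number of these edges that end in disagreement. By Lemma 1, $\mathrm{cut}(B)\le\alpha\cdot\mathrm{vol}(B)$. Summing over the iterations, at most $\alpha\sum_{ab\in E^+}x_{ab}$ positive edges are in disagreement.

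A negative edge $ab$ in disagreement lies inside a ball of radius at most $1/3$. Hence $x_{ab}\le2/3$, that is, $1\le3(1-x_{ab})$. So at most $3\sum_{ab\in E^-}(1-x_{ab})$ negative edges are in disagreement.

Since $\alpha>3$, the total cost is at most $\alpha L$. The claimed bound follows from $L\le\mathrm{OPT}(H)$.

For the running time, LP (1) has polynomial size. Each iteration compares at most $n$ distinct balls and removes at least the vertex $v$. ∎

*Proof of Theorem 1.* Put $K=c\log^\gamma n$. Every disagreement of a clustering in $G'$ is also a disagreement in $G$, so $\mathrm{OPT}(G')\le\mathrm{OPT}(G)<K$ for every outcome of the deletions. By Theorem 2, Algorithm 1 on $G'$ has ratio at most $6\log(6K+2)$. This is $O(\log K)$ because $K\ge\log3>1$. Finally, $\log K\le\log\big(K^2/(1-q)^2\big)$. ∎

### 2.2 Upper bounds with access to both graphs

A *bad triangle* has two positive edges and one negative edge, and every clustering disagrees with at least one of them. In this subsection only, we use two published facts about complete signed graphs $G$:

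- **(a)** A $4$-approximate clustering can be computed deterministically in polynomial time (Charikar, Guruswami, and Wirth 2005).
- **(b)** If a set $D$ of edges meets every bad triangle, then $\mathrm{OPT}(G)\le3|D|$. Indeed, Ailon, Charikar, and Newman (2008) bound $\mathrm{OPT}(G)$ by three times the value of a fractional packing of bad triangles, and any such packing has value at most $|D|$.

The case distinction below is that of Rao et al. (2026).

*Proof of Theorem 3.* Compute $\mathcal C_1$ from $G$ using (a), and $\mathcal C_2$ from $G'$ using Algorithm 1. Return whichever is cheaper on $G'$.

Let $p=1-q$. Fix a maximal family of edge-disjoint bad triangles in $G$, and let $t$ be its size. Its $3t$ edges meet every bad triangle, so $\mathrm{OPT}(G)\le9t$ by (b), and $\mathrm{cost}_G(\mathcal C_1)\le36t$.

**Case 1: $p^3t<8\log(2/\delta)$.** Here $\mathrm{OPT}(G')\le9t<72p^{-3}\log(2/\delta)$. By Theorem 2, $\mathcal C_2$ has ratio $O(\log(1/p)+\log\log(2/\delta))$, which is within the claimed bound.

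**Case 2: $p^3t\ge8\log(2/\delta)$.** The number $Y$ of triangles in the family that survive intact has distribution $\mathrm{Bin}(t,p^3)$, and $\mathrm{OPT}(G')\ge Y$. The variable $X=\mathrm{cost}_{G'}(\mathcal C_1)$ is stochastically dominated by $\mathrm{Bin}(36t,p)$. Chernoff bounds give
$$\Pr[Y\le p^3t/2]\le e^{-p^3t/8}\le\delta/2,\qquad\Pr[X\ge72pt]\le e^{-12pt}\le\delta/2.$$
Outside these two events, $\mathcal C_1$ has ratio at most $X/Y\le144/p^2$. ∎
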